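# The pilgrim process and the Ewens–Pitman sampling formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempsey and McCullagh showed that the ties of the generalized pilgrim process with $\beta=1$ follow the Ewens sampling formula. We compare every generalized pilgrim process with every Ewens–Pitman partition of index $0\le\alpha<1$. When $\beta=-\alpha<0$, the two laws on partitions of the integers are mutually absolutely continuous, whatever the remaining parameters. The Ewens–Pitman formula is then correct up to a factor that converges to a finite positive limit. In every other case, except the Ewens case itself, the laws are mutually singular. The result follows from a theorem on general Markov survival processes. A Hellinger condition on the Lévy measure implies absolute continuity, and failure of a square-integrability condition on the characteristic index implies singularity. Under a monotonicity assumption the two criteria are complementary.

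## 1. Introduction

Two statistical models may agree exactly, or they may merely share a few asymptotic features. Between these lies mutual absolute continuity, or equivalence. Equivalent models have the same almost sure properties and eventually make the same predictions, and no amount of data separates them with certainty. This paper asks when a model for tied survival times is equivalent to a Chinese restaurant process.

An exchangeable sequence $T_1,T_2,\ldots$ induces a partition of $\mathbb N$ in which $i$ and $j$ share a block if $T_i=T_j$. For the generalized pilgrim process with parameters $(\rho,\beta)$, Dempsey and McCullagh (2014a, Theorem 7.2) proved that this partition has the Ewens distribution when $\beta=1$. All exact identities of this type are known from Gnedin and Pitman (2005): up to a change of time scale, at most one Markov survival process induces a given Ewens–Pitman partition. For other processes, the known resemblances concern particular statistics, such as the number of blocks of each size (Gnedin, Pitman and Yor, 2006).

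We show that the resemblance is much stronger when $-1<\beta<0$. The entire partition is equivalent to the two-parameter Chinese restaurant process with $\alpha=-\beta$, and the same holds for an infinite-dimensional class of survival processes.

This does not follow from a change of measure on the hazard process, since distinct Lévy measures give singular laws on the infinite time axis. The reason is that a partition does not record when each block occurred. Late blocks are small, and they are hidden among the far more numerous small blocks that occurred early.

### 1.1 Outline

Section 2 describes the two families of partitions. Section 3 states the results and derives the classification of pilgrim partitions. Section 4 relates them to earlier work. The general theorem is proved in the appendix.

## 2. Survival processes and their ties

A Markov survival process is specified by a drift $\mathsf d\ge0$ and a measure $\nu$ on $(0,1]$, not both zero, with $\int w\,\nu(dw)<\infty$ (Dempsey and McCullagh, 2014b; Gnedin and Pitman, 2005). Let $(t_i,w_i)$ be a Poisson process with intensity $dt\,\nu(dw)$, and put
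$$S_t=e^{-\mathsf dt}\prod_{t_i\le t}(1-w_i).$$
Given $S$, the times $T_j$ are independent with survivor function $S$. We have $ES_t^s=e^{-t\zeta(s)}$, where
$$\zeta(s)=\mathsf ds+\int\{1-(1-w)^s\}\,\nu(dw)$$
is the characteristic index. The *generalized pilgrim process* has $\mathsf d=0$ and
$$\nu(dw)=w^{\beta-1}(1-w)^{\rho-1}\,dw,\qquad \rho>0,\quad\beta>-1 .$$
We write $P_{\rho,\beta}$ for the law of its partition of $\mathbb N$.

Let $F_t$ be the multiset of nonzero jumps $S_{t_i-}w_i$ with $t_i\le t$. Then $F=F_\infty$ is the multiset of block frequencies, and $F[x,1]$ denotes the number that are at least $x$. By Kingman's representation, $F$ is a function of the partition, and the conditional law of the partition given $F$ is the same for all exchangeable models. Absolute continuity and singularity may therefore be checked on $F$.

For $0\le\alpha<1$ and $\theta>-\alpha$, let $Q_{\alpha,\theta}$ be the law of the two-parameter Chinese restaurant process. It gives a partition $B$ of $[n]$ with $k$ blocks the Ewens–Pitman probability
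$$q_n(B)=\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{(\theta+1)^{\uparrow (n-1)}}\prod_{b\in B}(1-\alpha)^{\uparrow(\#b-1)},$$
where $x^{\uparrow j}=x(x+1)\cdots(x+j-1)$. The case $\alpha=0$ is the Ewens sampling formula.

For $0<\alpha<1$, put $\mu(dx)=x^{-1-\alpha}dx$ on $(0,\infty)$. We use three facts from Pitman and Yor (1997a).

- The frequencies under $Q_{\alpha,0}$ are distributed as the points of a Poisson process with intensity $\mu$, divided by their sum.
- For fixed $\alpha$, the laws $Q_{\alpha,\theta}$ are equivalent.
- Under each of them, $x^\alpha F[x,1]$ has a finite positive limit as $x\to0$, almost surely.

## 3. Key behavior

### 3.1 Equality, equivalence and singularity

**Theorem 3.1.** *Let $\rho>0$, $\beta>-1$, $0\le\alpha<1$ and $\theta>-\alpha$.*

1. *If $\beta=-\alpha<0$, then $P_{\rho,\beta}$ and $Q_{\alpha,\theta}$ are equivalent for all $\rho$ and $\theta$. They are equal if and only if $\rho=\theta=\alpha$.*
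2. *If $\beta=1$, $\alpha=0$ and $\theta=\rho$, they are equal.*
3. *In all other cases they are mutually singular.*

Part 2 is the theorem of Dempsey and McCullagh, and the equality case of part 1 follows from Gnedin and Pitman (2005). The main new assertion is the equivalence. It is a case of the next theorem.

Fix $0<\alpha<1$, and write $\nu=g\mu+\nu_\perp$ for the Lebesgue decomposition on $(0,1]$. Consider the conditions
$$\mathsf d=0,\quad \nu_\perp(0,1]<\infty,\quad \int_0^1\bigl(\sqrt{g(w)}-\sqrt c\bigr)^2\frac{dw}{w^{1+\alpha}}<\infty\ \text{ for some }c>0, \tag{H}$$
$$\int_1^\infty\{\zeta(s)-cs^\alpha\}^2\frac{ds}{s^{1+\alpha}}<\infty\ \text{ for some }c>0. \tag{Z}$$

**Theorem 3.2.** *Let $P$ be the partition law of a Markov survival process, and let $0<\alpha<1$ and $\theta>-\alpha$.*

*(a) If* (H) *holds, then $P\ll Q_{\alpha,\theta}$. If also $g>0$ almost everywhere on $(0,1)$, then $P$ and $Q_{\alpha,\theta}$ are equivalent.*

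*(b) If* (Z) *fails, then $P$ and $Q_{\alpha,\theta}$ are mutually singular.*

*(c) Suppose that, on some interval $(0,w_0)$, $\nu_\perp$ vanishes and $g$ is monotone. Then* (H) *and* (Z) *are equivalent, so exactly one of (a) and (b) applies.*

The proof is in Appendix A. Condition (H) places no restriction on $\nu$ away from zero. In particular, it allows atoms, including an atom at one.

**Remark 1.** The index $\zeta(s)=(\rho+s)^\alpha-\rho^\alpha$, with $\rho\ge0$, has
$$g(w)\propto \{w/|\log(1-w)|\}^{1+\alpha}(1-w)^{\rho-1}=1+O(w).$$
The stable and generalized gamma hazard processes therefore induce partitions equivalent to $Q_{\alpha,\theta}$.

For $\zeta(s)=s^\alpha+s^\gamma$ with $0<\gamma<\alpha$, we have $g(w)=c+O(w^{\alpha-\gamma})$. The partition is equivalent to $Q_{\alpha,\theta}$ if $\gamma<\alpha/2$, by (a), and singular if $\gamma\ge\alpha/2$, by (b).

*Proof of Theorem 3.1.* For $\beta=-\alpha<0$ we have $g(w)=(1-w)^{\rho-1}$, so Theorem 3.2(a) gives equivalence.

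The probability that $[n]$ is a single block is $\int w^n\nu(dw)/\zeta(n)$. With $b=1-\alpha$, its values for $n=2,3$ are
$$\frac b{b+2\rho},\qquad \frac{b(b+1)}{(b+2\rho)(b+\rho+1)+\rho(\rho+1)}. \tag{3.1}$$
Under $Q_{\alpha,\theta}$ they are $b/(1+\theta)$ and $b(b+1)/\{(1+\theta)(2+\theta)\}$. Equality forces $\theta=2\rho-\alpha$ and then $\rho=\alpha$. Conversely, a measure with tail proportional to $w^{-\alpha}(1-w)^\theta$ induces $Q_{\alpha,\theta}$ (Gnedin and Pitman, 2005, Theorem 8.1). For $\theta=\alpha$ this is the pilgrim measure with $\rho=\alpha$. This proves part 1.

It remains to prove part 3. Suppose first that $\beta>0$. The frequencies are $W_k\prod_{i<k}(1-W_i)$, with independent beta$(\beta,\rho)$ factors. The mean and variance of $-\log(1-W_1)$ are
$$a=\int_0^\infty e^{-\rho x}\ell(x)\,dx,\qquad v=\int_0^\infty xe^{-\rho x}\ell(x)\,dx,\qquad \ell(x)=\frac{1-e^{-\beta x}}{1-e^{-x}} .$$
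Let $N(s)$ count the $k\ge1$ with $\prod_{i<k}(1-W_i)\ge e^{-s}$. By Borel–Cantelli, $\max_{k\le n}\log(1/W_k)=O(\log n)$, so
$$N(s-O(\log s))\le F[e^{-s},1]\le N(s).$$
The strong law and the law of the iterated logarithm for renewal processes give, almost surely,
$$\frac{F[e^{-s},1]}s\to\frac1a,\qquad \limsup_{s\to\infty}\frac{F[e^{-s},1]-s/a}{\sqrt{2s\log\log s}}=\sqrt{v/a^3}. \tag{3.2}$$
Thus $F$ determines $(a,v)$. For $Q_{0,\theta}=P_{\theta,1}$ we have $a=1/\theta$ and $v=a^2$. In general,
$$a^2-v=\int_0^\infty\!\!\int_0^\infty e^{-\rho(x+y)}\{\ell(x)\ell(y)-\ell(x+y)\}\,dx\,dy .$$
For $\beta>1$, $\ell$ is decreasing and exceeds one, so $a^2>v$. For $0<\beta<1$, it is increasing and less than one, so $a^2<v$. Hence $P_{\rho,\beta}\perp Q_{0,\theta}$ unless $\beta=1$ and $\rho=\theta$.

If $\beta=0$, then $\nu[e^{-s},1]\sim s$. Counting the points with $t_i\le t$ and $w_i\ge e^{-s}/S_t$ shows that $\liminf_s F[e^{-s},1]/s\ge t$ for every $t$. By (3.2), $P_{\rho,0}\perp Q_{0,\theta}$.

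If $\beta\ge0$ and $\alpha>0$, then $\zeta(s)=O(\log s)$ and (Z) fails.

Finally, if $\beta<0$, part 1 shows that $x^{-\beta}F[x,1]$ has a finite positive limit. This event has probability zero under $Q_{\alpha,\theta}$ when $\alpha\ne-\beta$. ∎

### 3.2 Likelihood and prediction

The probability $p_n(B)$ of a partition under a survival process is a sum over all orderings of its blocks. The next result compares it with the explicit product $q_n(B)$.

**Corollary 3.3.** *Suppose that* (H) *holds with $g>0$ almost everywhere. Then, almost surely under either law:*

1. *$p_n(B[n])/q_n(B[n])$ converges to a limit in $(0,\infty)$;*
2. *the total variation distance between $P(\cdot\mid B[n])$ and $Q_{\alpha,\theta}(\cdot\mid B[n])$ tends to zero.*

*For the generalized pilgrim process with fixed $\beta<0$, no estimator based on $B[n]$ is consistent at two distinct values of $\rho$.*

*Proof.* The ratio is the conditional expectation under $Q_{\alpha,\theta}$ of $dP/dQ_{\alpha,\theta}$ given $B[n]$, so the first claim follows by martingale convergence. The second is the merging theorem of Blackwell and Dubins (1962). The last holds because equivalent laws have the same limits in probability. ∎

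## 4. Connections with the literature

### 4.1 Regenerative compositions

The ordered partitions of Markov survival processes are the regenerative composition structures of Gnedin and Pitman (2005). Their Corollary 7.3 and Theorem 8.1 settle the question of equality. James (2006) developed the corresponding theory for neutral to the right priors. The use of renewal theory for $\beta>0$ goes back to Gnedin (2004).

Gnedin, Pitman and Yor (2006) treated measures with $\nu[w,1]$ regularly varying of index $-\alpha$. Their strong laws show that the proportion of blocks having size $j$ has the same limit as under $Q_{\alpha,\theta}$. Remark 1 shows that this agreement is compatible with both equivalence and singularity.

Lemma 7.4 of Dempsey and McCullagh (2014a) describes the pilgrim partition with $\beta=-\alpha$ as converging in distribution to the restaurant process with $\theta=\rho$. The argument given there concerns these limiting proportions. By (3.1), the lemma cannot be read as convergence of the partition itself unless $\rho=\alpha$. Theorem 3.1 supplies a statement about the whole partition that holds for every $\rho$.

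### 4.2 Absolute continuity

Pitman and Yor (1997b,c) obtained absolute continuity relations for ranked excursion lengths up to finite times. The difficulty here is that $F$ collects jumps from an infinite time interval.

Several tools in the appendix are standard. The time change is that of Lamperti (1972). The bound for an average of likelihood ratios is the usual second moment argument from signal detection. Lemma A.2 is a quantitative form of the insertion tolerance of Poisson processes; see Holroyd and Soo (2013) for that notion.

## 5. Summary

The Ewens case $\beta=1$ is one entry in a complete comparison of pilgrim partitions with Ewens–Pitman partitions of index $0\le\alpha<1$. For $\beta\ge0$ the two laws are either equal or singular. For $\beta<0$ the pilgrim partition is equivalent to every restaurant process of index $-\beta$. For general Markov survival processes, Theorem 3.2 gives an exact criterion when $g$ is monotone and $\nu_\perp$ vanishes near zero. It leaves undecided the irregular measures that satisfy (Z) but not (H).

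## Appendix A. Technical arguments

Throughout, $0<\alpha<1$, and $C$ denotes a finite constant that may depend on the models but not on $r$, $t$, $\delta$, $\varepsilon$ or $\eta$.

### A.1 Adding points to a stable configuration

A *configuration* is a multiset $X$ in $(0,\infty)$ with finite sum $|X|$. We write $X\cup Y$ for superposition and $rX$ for the rescaled configuration, with $0X$ empty. Put $\overline X=|X|^{-1}X$. For configurations with sum at most one, define the associative operation
$$X\star Y=X\cup(1-|X|)Y .$$
When $\mathsf d=0$ we have $|F_t|=1-S_t$ and $|F|=1$. At a finite stopping time $\sigma$, we then have $F=F_\sigma\star F'$, where $F'$ is a copy of $F$ independent of the past.

For random elements, $\operatorname{tv}(X,Y)$ is the total variation distance between their laws, and $X\ll Y$ also refers to laws.

Let $\Pi_u$ be a Poisson configuration with intensity $u\mu$. Let $\xi$ be an independent unit exponential variable, and put $\Pi=\Pi_\xi$. Since $r\Pi_u$ is distributed as $\Pi_{r^\alpha u}$, the laws of $r\Pi$ and $\Pi$ are equivalent for every $r>0$. Also, $\overline\Pi$ has the frequency law of $Q_{\alpha,0}$.

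We use two standard facts about Poisson processes.

**(P1)** If $\int(\sqrt h-1)^2d\lambda<\infty$, the Poisson law with intensity $h\lambda$ is absolutely continuous with respect to that with intensity $\lambda$ (Takahashi, 1990). If $h-1\in L^2(\lambda)$, the density has second moment $\exp\int(h-1)^2d\lambda$.

**(P2)** Let $(t_i,w_i)$ be Poisson with intensity $dt\,\mu(dw)$. Let $M>0$ be predictable, with $A_t=\int_0^tM_s^\alpha ds$ finite and tending to infinity. Then $(A_{t_i},M_{t_i}w_i)$ is again Poisson with the same intensity. Indeed, multiplication by $M$ sends $\mu$ to $M^\alpha\mu$, so the new process has the deterministic compensator $du\,\mu(dx)$ in the time-changed filtration.

For a random configuration $X$ independent of $\Pi$, put
$$\Delta(X)=\operatorname{tv}(\Pi\cup X,\Pi).$$
Call $X$ *absorbed* if $\Pi\cup X\ll\Pi$. Both notions depend only on the law of $X$. The function $\Delta$ is convex in that law, and a total variation limit of absorbed laws is absorbed.

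**Lemma A.1.** *Let $X_1,X_2,\ldots$ be adapted to a filtration $(\mathcal G_k)$, and suppose that $X=\bigcup_kX_k$ has finite sum. Let $\Delta_k$ be the value of $\Delta$ at the conditional law of $X_k$ given $\mathcal G_{k-1}$. Then $\Delta(X)\le\sum_kE\Delta_k$. If this sum is finite and all the conditional laws are absorbed, then $X$ is absorbed.*

*Proof.* Take $\Pi$ independent of the filtration, and put $Y_k=\Pi\cup X_1\cup\dots\cup X_k$. Adding a fixed configuration preserves absolute continuity and cannot increase total variation distance. Conditioning on $\mathcal G_{k-1}$ therefore gives $\operatorname{tv}(Y_k,Y_{k-1})\le E\Delta_k$, and gives $Y_k\ll Y_{k-1}$ in the absorbed case.

Almost surely $Y_k\to\Pi\cup X$ vaguely on $(0,\infty)$. Total variation distance is lower semicontinuous under weak convergence, so
$$\operatorname{tv}(\Pi\cup X,Y_j)\le\sum_{k>j}E\Delta_k.$$
Take $j=0$ for the first claim, and let $j\to\infty$ for the second. ∎

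**Lemma A.2.** *Let $Y$ be uniform on a subinterval of $[0,y]$ of length at least $\varepsilon y>0$. Then $\{Y\}$ is absorbed and $\Delta(\{Y\})\le y^{\alpha/2}\varepsilon^{-1/2}$.*

*Proof.* The density $f$ of $Y$ with respect to $\mu$ is at most $y^\alpha/\varepsilon$. By the Mecke formula, $\Pi_u\cup\{Y\}$ has density $u^{-1}\sum_{x\in\Pi_u}f(x)$ with respect to $\Pi_u$. This density has variance $u^{-1}\int f^2d\mu\le y^\alpha/(\varepsilon u)$. Total variation distance is at most half the standard deviation, and $E\xi^{-1/2}=\sqrt\pi<2$. ∎

### A.2 Square-integrable perturbations

Let $h\ge0$ be bounded and zero on $[1,\infty)$, with
$$\chi=\int_0^\infty(h-1)^2d\mu<\infty .$$
Write $G_t$ and $G$ for the configurations $F_t$ and $F$ of the process with measure $h\mu$ and no drift.

**Lemma A.3.** *Let $\tau$ be an independent exponential time with any mean, and let $r,\delta\in(0,1]$.*

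1. *$G_\tau\ll\Pi$. If $h>0$ almost everywhere on $(0,1)$, the law of $G_\tau$ is equivalent to the law of $\Pi$ restricted to $\{|\Pi|<1\}$.*
2. *$\operatorname{tv}(G_{\delta\xi},\Pi_{\delta\xi})\le C\sqrt\delta$.*
3. *$\Delta(rG_t)\le Cr^{\alpha/2}$ for all $t\le\infty$, and hence $\Delta(rG_\tau)\le Cr^{\alpha/2}$.*
4. *$rG_\tau$ and $rG$ are absorbed.*

*Proof.* Call the law under which $(t_i,w_i)$ has intensity $dt\,\mu(dw)$ the reference law, with expectation $E_*$. Let $\kappa$ be the first $t_i$ with $w_i\ge1$. Define $S_t$ and $G_t$ as usual for $t<\kappa$, and let $G_t$ be empty afterwards.

*Part 1.* Apply (P2) with $M_t=S_{t-}$ for $t\le\kappa$ and $M_t=1$ later. This gives a Poisson family $(\Pi_u)$ with $G_t=\Pi_{A_t}$ for $t<\kappa$, and with $|\Pi_u|<1$ exactly when $u<A_\kappa$. The substitution $u=A_t$ yields, for $f\ge0$,
$$E\{f(\Pi_{\delta\xi});|\Pi_{\delta\xi}|<1\}=E_*\int_0^\kappa f(G_t)\,\delta^{-1}e^{-A_t/\delta}S_t^\alpha\,dt. \tag{A.1}$$
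Thus the law of $\Pi$ on $\{|\Pi|<1\}$ has the same null sets as $E_*\int_0^\kappa 1\{G_t\in\cdot\}\,dt$.

By (P1), the law of the points on $[0,t]$ under $h\mu$ is absolutely continuous with respect to the reference law restricted to $\{\kappa>t\}$. The two are equivalent if $h>0$ almost everywhere on $(0,1)$. Integrating over $t$ proves part 1.

*Part 2.* Consider the measure
$$f\mapsto E_*\{f(G_{\delta\xi})S_{\delta\xi}^\alpha;\ \delta\xi<\kappa\}.$$
It is bounded above by the reference law of $G_{\delta\xi}$. Since $A_t\le t$, (A.1) shows that it is also bounded above by the law of $\Pi_{\delta\xi}$. Its mass is $Ee^{-b\delta\xi}\ge1-b\delta$, where $b=\int\{1-(1-w)_+^\alpha\}\mu(dw)<\infty$. These two laws are therefore within $b\delta$ of each other.

By (P1), replacing $\mu$ with $h\mu$ on $[0,t]$ changes the law by at most $\min\{1,(e^{\chi t}-1)^{1/2}\}\le C\sqrt t$. Averaging over $t=\delta\xi$ proves part 2.

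*Part 3.* First let $t\le1$. Put $M_s=S_{s-}$ for $s\le\kappa\wedge t$ and $M_s=1$ later. Let $Z$ consist of the values $M_{t_i}w_i$ with $A_{t_i}\le1$. Under the reference law, $Z$ is distributed as $\Pi_1$.

Now let the points have intensity $h\mu$ up to time $t$ and $\mu$ afterwards. Then
$$Z=G_t\cup\Pi'_{1-A_t},$$
where the Poisson family $\Pi'$ is independent of $(G_t,A_t)$. Put $a=r^\alpha$. By (P1) and Jensen's inequality, $rZ$ has a density $L$ with respect to $\Pi_a$ whose second moment is at most $e^\chi$.

Take $n$ independent copies of $\Pi_a$, and replace a uniformly chosen one by $rZ$. The resulting likelihood ratio is an average of $n$ independent copies of $L$, so its variance is at most $e^\chi/n$. Taking unions gives
$$\operatorname{tv}(\Pi_{(n-1)a}\cup rZ,\Pi_{na})\le\tfrac12(e^\chi/n)^{1/2}.$$
For $u>0$, choose $n=\lfloor u/a\rfloor+1$ and add an independent $\Pi_{u-(n-1)a}$ to both sides. Averaging over $u=\xi$, we obtain
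$$\operatorname{tv}\bigl(\Pi_{\xi+a(1-A_t)}\cup rG_t,\ \Pi_{\xi+a}\bigr)\le e^{\chi/2}\sqrt a .$$
Shifting $\xi$ by an independent amount in $[0,a]$ changes its conditional law by at most $a$. Hence $\Delta(rG_t)\le e^{\chi/2}\sqrt a+2a\le Cr^{\alpha/2}$.

For general $t\le\infty$, cut the time axis at the integers. Given the past, the piece starting at time $k$ is $rS_k$ times a copy of $G_{t'}$ with $t'\le1$. Since $\sum_kES_k^{\alpha/2}<\infty$, Lemma A.1 gives the bound. The bound for $G_\tau$ follows by convexity.

*Part 4.* By part 1, $rG_\tau\ll r\Pi\ll\Pi$. Hence $\Pi\cup rG_\tau\ll\Pi_{\xi+\xi'}\ll\Pi$, where $\xi'$ is an independent copy of $\xi$. For $rG$, cut the time axis at the points of an independent unit rate Poisson process. Lemma A.1 applies by part 3, since $ES_\xi^{\alpha/2}<1$. ∎

### A.3 Arbitrary finite perturbations

**Proposition A.4.** *Under* (H)*, $F$ is absorbed and $\Delta(rF)\to0$ as $r\to0$.*

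*Proof.* Multiplying $\nu$ by a constant does not change the law of $F$, so take $c=1$. Put $h=\min(g,4)$ on $(0,1)$ and $h=0$ elsewhere. On $(0,1)$,
$$(h-1)^2\le9(\sqrt g-1)^2,\qquad g-h\le4(\sqrt g-1)^2 .$$
Thus $\nu=h\mu+\nu_1$, where $h$ is as in Section A.2 and $\nu_1$ has finite mass $\lambda$. If $\lambda=0$, Lemma A.3 completes the proof.

Otherwise, cut the process after each point of the $\nu_1$ component. Then $F=X_1\star X_2\star\cdots$, where the $X_k$ are independent copies of
$$X=H\star\{W\},\qquad H=G_\tau .$$
Here $\tau$ is exponential with rate $\lambda$, and $W$ is independent with law $\nu_1/\lambda$. Given $H$, the last point of $X$ need not have a density. We modify $X$ slightly so that it has one.

For $0<\varepsilon\le1/2$, put $\delta=\varepsilon^{\alpha/2}$. Take a copy $J$ of $G_{\delta\xi}$, a copy $G'$ of $G$, and $V$ uniform on $(0,1)$, independent of each other and of $(H,W)$. Define
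$$U=V\min(\varepsilon,1-|J|),\qquad X^\varepsilon=H\star(J\cup UG')\star\{W\}.$$

*The modification is small.* We claim that
$$\operatorname{tv}(X,X^\varepsilon)\le C\varepsilon^{\alpha/4}. \tag{A.2}$$
Since $H\star J$ is distributed as $G_{\tau+\delta\xi}$, it is within $\lambda\delta$ of $H$. It remains to compare $J$ with $J\cup UG'$, which we do along the chain
$$J,\qquad\Pi_{\delta\xi},\qquad\Pi_{\delta\xi}\cup\varepsilon VG',\qquad J\cup\varepsilon VG',\qquad J\cup UG'.$$
The first and third steps cost at most $C\sqrt\delta$, by Lemma A.3(2). For the second, rescale by $\delta^{-1/\alpha}=\varepsilon^{-1/2}$. Its cost is $\Delta(\sqrt\varepsilon\,VG')\le C\varepsilon^{\alpha/4}$, by Lemma A.3(3). The last costs at most $\operatorname{pr}(|J|>1/2)\le2E|J|\le C\delta$. This proves (A.2).

*The modification is absorbed.* Since $|G'|=1$, the configuration $X^\varepsilon$ is the union of the four pieces
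$$H,\qquad(1-|H|)J,\qquad\{(1-|H|)(1-|J|-U)W\},\qquad(1-|H|)UG'.$$
Reveal $H$, then $(J,W)$, then $V$, then $G'$. Lemma A.3 applies to the conditional laws of the first, second and fourth pieces. Lemma A.2 applies to the third, with $y=(1-|H|)(1-|J|)W\le1$. After rescaling by $r\le1$, Lemma A.1 shows that $rX^\varepsilon$ is absorbed and
$$\Delta(rX^\varepsilon)\le Cr^{\alpha/2}\varepsilon^{-1/2}. \tag{A.3}$$

*Conclusion.* For $0<\eta\le1/2$, put $\varepsilon_k=\eta k^{-8/\alpha}$ and
$$F^\eta=X_1^{\varepsilon_1}\star X_2^{\varepsilon_2}\star\cdots,$$
with independent factors. By (A.2), $\operatorname{tv}(F,F^\eta)\le C\eta^{\alpha/4}$.

We have $1-|X^\varepsilon|\le1-|H|$ and $\omega:=E(1-|H|)^{\alpha/2}<1$. By (A.3) and Lemma A.1, $rF^\eta$ is absorbed and
$$\Delta(rF^\eta)\le Cr^{\alpha/2}\sum_k\omega^{k-1}\varepsilon_k^{-1/2}\le Cr^{\alpha/2}\eta^{-1/2}.$$
Taking $r=1$ and $\eta\to0$ shows that $F$ is absorbed. Finally,
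$$\Delta(rF)\le C\eta^{\alpha/4}+Cr^{\alpha/2}\eta^{-1/2}.$$
Let $r\to0$ and then $\eta\to0$. ∎

### A.4 Proof of Theorem 3.2(a)

It suffices to treat $\theta=0$. We first show that, for $\Pi$ independent of $F$ and any measurable set $\mathcal N$ of configurations,
$$\operatorname{pr}(|\Pi|<1,\ \Pi\star F\in\mathcal N)=0\iff\operatorname{pr}(\overline{\Pi\cup F}\in\mathcal N)=0. \tag{A.4}$$
Represent $\Pi$ as $\xi^{1/\alpha}\Pi_1$. Given $\Pi_1$ and $F$, the sum $|\Pi|$ has a positive density on $(0,\infty)$. Both configurations in (A.4) have the form $z\overline\Pi_1\cup(1-z)F$, with $z=|\Pi|$ and $z=|\Pi|/(1+|\Pi|)$ respectively. In each case $z$ has a positive conditional density on $(0,1)$, which proves (A.4).

Suppose that $\operatorname{pr}(\overline\Pi\in\mathcal N)=0$. Since $F$ is absorbed, both probabilities in (A.4) vanish. By Lemma A.3(1), and because $|G_{\delta\xi}|<1$, we get $\operatorname{pr}(G_{\delta\xi}\star F'\in\mathcal N)=0$ for an independent copy $F'$ of $F$.

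Now $F=F_{\delta\xi}\star F'$, and $F_{\delta\xi}=G_{\delta\xi}$ unless a $\nu_1$ point occurs before time $\delta\xi$. Hence $\operatorname{pr}(F\in\mathcal N)\le\lambda\delta$. Letting $\delta\to0$ gives $P\ll Q_{\alpha,0}$.

Conversely, suppose that $g>0$ almost everywhere and $\operatorname{pr}(F\in\mathcal N)=0$. Given $\xi$, the absence of $\nu_1$ points before $\xi$ has positive probability and is independent of $(G_\xi,F')$. Therefore $\operatorname{pr}(G_\xi\star F'\in\mathcal N)=0$. By Lemma A.3(1), both probabilities in (A.4) vanish.

We have $\overline{\Pi\cup rF}=\overline{r^{-1}\Pi\cup F}$, and $r^{-1}\Pi$ is equivalent to $\Pi$. Hence $\operatorname{pr}(\overline{\Pi\cup rF}\in\mathcal N)=0$ for every $r>0$, and
$$\operatorname{pr}(\overline\Pi\in\mathcal N)\le\Delta(rF)\to0\qquad(r\to0).$$
Thus $Q_{\alpha,0}\ll P$. ∎

### A.5 Proof of Theorem 3.2(b)

Suppose that $P$ and $Q_{\alpha,\theta}$ are not mutually singular. We derive (Z). A positive drift would give $|F|<1$ almost surely, so $\mathsf d=0$.

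Write $X(\varphi)=\sum_{x\in X}\varphi(x)$, and let
$$\mathcal A=\Bigl\{\varphi\in C_c(0,\infty):\ |\varphi|\le1,\ \int\varphi^2d\mu\le1,\ \int\varphi\,d\mu=0\Bigr\}.$$
If $\varphi\in\mathcal A$ and $0<r\le1$, then $\varphi(r\,\cdot)\in\mathcal A$.

*Step 1: a bound in probability.* For $\varphi\in\mathcal A$ we have $E\Pi(\varphi)^2\le1$, so the family $\{\Pi(\varphi)\}$ is tight. Tightness survives an absolutely continuous change of law.

Let $F^*$ be the frequencies for the measure $\mu$ restricted to $(0,1)$. By Proposition A.4, the family $\{\Pi(\varphi)+F^*(\varphi)\}$ is tight, and hence so is $\{F^*(\varphi)\}$. By part (a), the same family of statistics is tight under $Q_{\alpha,\theta}$.

Some nonzero measure lies below both $P$ and $Q_{\alpha,\theta}$. Hence there are $p>0$ and $K<\infty$ such that
$$P(|F(\varphi)|\le K)\ge p\qquad\text{for all }\varphi\in\mathcal A. \tag{A.5}$$

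*Step 2: a bound in mean.* The process $Z_t=F_t(\varphi)$ has finitely many jumps, each of size at most one. For $j\ge1$, let $\sigma_j$ be the first time that $|Z_t|\ge j(2K+2)$, and put
$$E_j=\{\sigma_j<\infty,\ |Z_\infty-Z_{\sigma_j}|\le K\}.$$
On $E_j$, the quantity $|Z_\infty|-j(2K+2)$ lies in $[-K,K+1]$, so these events are disjoint.

Given the past at $\sigma_j$, the remaining increment is $F'(\varphi(S_{\sigma_j}\cdot))$, or zero if $S_{\sigma_j}=0$. By (A.5), $\operatorname{pr}(E_j)\ge p\operatorname{pr}(\sigma_j<\infty)$. Hence $\sum_j\operatorname{pr}(\sigma_j<\infty)\le1/p$, and
$$E|F(\varphi)|\le(2K+2)(1+1/p).$$

*Step 3: the mean measure.* Let $m(\varphi)=EF(\varphi)$. This measure is carried by $(0,1]$ and satisfies $\int x\,m(dx)=1$. By Step 2,
$$|m(\varphi)|\le C\max(\|\varphi\|_\infty,\|\varphi\|_{L^2(\mu)})$$
for all $\varphi\in C_c(0,\infty)$ with $\int\varphi\,d\mu=0$.

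Embed these functions diagonally in $C_0(0,\infty)\oplus L^2(\mu)$. The Hahn–Banach and Riesz theorems give $a\in L^2(\mu)$ and a finite signed measure $b$ such that $m-a\mu-b$ vanishes on the kernel of $\mu$. Therefore
$$m=c_1\mu+a\mu+b$$
for some real $c_1$. On $(1,\infty)$ we may take $a=-c_1$ and $b=0$.

Put
$$k(s)=\int(1-e^{-sx})\,m(dx)=c_2s^\alpha+k_0(s),\qquad c_2=c_1\Gamma(1-\alpha)/\alpha,$$
and let $\|\cdot\|$ denote the norm of $L^2(\mu)$. Both $|k_0(s)|$ and $|sk_0'(s)|$ are at most
$$\int\min(sx,1)|a(x)|\,\mu(dx)+C\min(s,1).$$
The second term has finite norm. The first, multiplied by $s^{-\alpha/2}$, equals
$$\int\frac{\min(sx,1)}{(sx)^{\alpha/2}}\cdot\frac{|a(x)|}{x^{\alpha/2}}\,\frac{dx}x .$$
This is a multiplicative convolution of a function in $L^1(dx/x)$ with one in $L^2(dx/x)$. By Young's inequality, $\|k_0\|$ and $\|sk_0'\|$ are finite.

With positive probability, $x^\alpha F[x,1]$ has a positive limit. Since $k(s)\ge(1-e^{-1})EF[1/s,1]$, Fatou's lemma gives $\liminf_{s\to\infty}s^{-\alpha}k(s)>0$. As $\|k_0\|<\infty$, this forces $c_2>0$.

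*Step 4: the characteristic index.* Put $\hat\zeta(s)=\int(1-e^{-sw})\nu(dw)$. The compensation formula gives $k(s)=E\int_0^\infty\hat\zeta(sS_u)\,du$, so
$$k(s)-Ek(sS_t)=E\int_0^t\hat\zeta(sS_u)\,du .$$
Since $k$ is Lipschitz, compensating the jumps of $k(sS_t)$ shows that the left side also equals
$$E\int_0^t\!\!\int\{k(sS_u)-k(sS_u(1-w))\}\,\nu(dw)\,du .$$
Divide by $t$ and let $t\to0$. By dominated convergence,
$$\hat\zeta(s)=\int\{k(s)-k(s(1-w))\}\,\nu(dw)=cs^\alpha+\int\{k_0(s)-k_0(s(1-w))\}\,\nu(dw),$$
where $c=c_2\zeta(\alpha)>0$.

For $0<r\le1$ we have $\|f(r\,\cdot)\|\le\|f\|$. Consequently
$$\|k_0-k_0((1-w)\,\cdot)\|\le\min\bigl\{2\|k_0\|,\ \|sk_0'\|\,|\log(1-w)|\bigr\}\le Cw .$$
Minkowski's inequality now gives $\|\hat\zeta-cs^\alpha\|<\infty$. Finally, $0\le e^{-sw}-(1-w)^s\le w$ for $s\ge1$, so $\zeta-\hat\zeta$ is bounded on $[1,\infty)$. This proves (Z). ∎

### A.6 Proof of Theorem 3.2(c)

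By parts (a) and (b), (H) implies (Z). Conversely, assume (Z). Since $\zeta(s)\ge\mathsf ds$, we have $\mathsf d=0$.

Let $g_0=g(0+)\in[0,\infty]$. Then $s^{-\alpha}\hat\zeta(s)\to g_0\Gamma(1-\alpha)/\alpha$, and $\zeta-\hat\zeta$ is bounded on $[1,\infty)$. Condition (Z) forces this limit to equal its constant $c$. Hence $0<g_0<\infty$, and
$$\zeta(s)-cs^\alpha=\int_0^{w_0}(1-e^{-sw})\{g(w)-g_0\}\,\mu(dw)+O(1).$$

The integrand has constant sign, and $|g-g_0|$ is nondecreasing. For large $s$, restricting the integral to $[1/s,2/s]$ shows that its absolute value is at least a positive multiple of $s^\alpha|g(1/s)-g_0|$. Substituting $w=1/s$ in (Z), we conclude that $(g-g_0)^2$ is $\mu$-integrable near zero.

Since $(\sqrt g-\sqrt{g_0})^2\le(g-g_0)^2/g_0$, and both $\nu$ and $\mu$ are finite away from zero, (H) follows. ∎
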